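# The number and the length of false edges after LASSO screening in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract** The two-step method of Yang and Zhu screens a Gaussian graphical model by nodewise LASSO and fits a penalized likelihood to the surviving pairs. Without an irrepresentable condition, some false edges survive. We ask where they lie in the true graph and determine the worst case. Suppose that the correlation matrix has condition number at most $\kappa$ and that a node has $d$ neighbors. With the usual tuning and $n\gtrsim d\log p$ observations, the regression for this node selects, with high probability, at most
$$(1+\varepsilon)\,d\,\frac{(\kappa-1)^2}{4\kappa}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2(r-2)}$$
nodes at graph distance $r$ or more, for every $r\ge2$. Explicit models show that the constant is optimal for every $\kappa$ and every $r$. In particular, we obtain the optimal constant for the total number of false neighbors, and the maximal length of a false edge is logarithmic in the degree and free of $n$ and $p$.

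**Keywords** false positives, graph distance, graphical model, neighborhood selection, screening

**MSC(2010)** 62H12, 62J07

## 1 Introduction

Screening is a common way to reduce the size of a covariance selection problem. Yang and Zhu [13] regress each variable on the others by the LASSO and keep a pair if either member selects the other. They then run a weighted graphical LASSO on the retained set $\hat A$. Their screening theorem says that $\hat A$ contains the true edges, but it does not identify the other members of $\hat A$. Accordingly, their incoherence condition (C.3) is imposed on all index sets of size at most $np$, and hence on every non-edge. This raises a question: which non-edges can actually survive the first step? In particular, can the two ends of a false edge be far apart in the true graph?

Earlier results on false positives are mainly of two kinds. The first kind excludes them under neighborhood stability or the irrepresentable condition [10, 16]. Conditions of this type are restrictive, and Heinävaara et al. [5] found that their analogue for the graphical LASSO typically fails in models built from gene expression data. The second kind uses only eigenvalue conditions and bounds the size of the selected set by a multiple of the true sparsity $d$ [2, 3, 14, 15]. For example, [6, Lemma 3.5] gives about $16\kappa d$ for Gaussian designs, and smaller multiples appear in [14]. These bounds do not locate the false positives. The closest result on location that we know of is due to Meinshausen and Bühlmann [10, Theorem 3], who control the probability of joining two different connected components.

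In this paper, we find the worst-case number of false neighbors at distance at least $r$, for every $r$. The results above concern the two extremes $r=2$ and $r=\infty$. At $r=2$ our constant is $(\kappa-1)^2/(4\kappa)$, and it cannot be improved. Each further step in the graph multiplies it by exactly $\{(\sqrt\kappa-1)/(\sqrt\kappa+1)\}^2$.

The proof has a deterministic part and a probabilistic part. The first is a sharp inequality for block tridiagonal matrices, which for two blocks is a form of the Kantorovich inequality. It builds on the polynomial method of Demko et al. [4] for inverses of band matrices, with polynomials of Bernstein–Szegő type [12] giving the exact constant. Related decay results for smooth optimization on networks are in [11]. The second part is a leave-one-out argument in the spirit of [1, 6]. It shows that sampling noise does not change the constant, although the largest noise term is comparable to the penalty.

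Section 2 sets up the problem, and Section 3 states the results. Section 4 evaluates them in examples, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 The screening step and its false edges

Let $\mathbf X=(x_1,\dots,x_p)$ be an $n\times p$ matrix with independent $\mathcal N_p(0,\Sigma)$ rows, and let $\Theta=\Sigma^{-1}$. The true graph has edge set $S=\{\{j,k\}:j\ne k,\ \theta_{jk}\neq0\}$. Write $S_j$ for the set of neighbors of $j$, and put $d_j=|S_j|$. The *length* of a pair $\{j,k\}$ is the distance $\operatorname{dist}(j,k)$ in the true graph. It is infinite if $j$ and $k$ lie in different components.

Put $\hat\Sigma=\mathbf X^{\rm T}\mathbf X/n$ and $\hat\sigma_k^2=\hat\Sigma_{kk}$. The screening step of [13] applies the LASSO to normalized columns. On the original scale, it computes
$$\hat\beta_j=\arg\min_b\Big\{\frac1{2n}\Big\|x_j-\sum_{k\ne j}b_kx_k\Big\|_2^2+\lambda\hat\sigma_j\sum_{k\neq j}\hat\sigma_k|b_k|\Big\},\tag{2.1}$$
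and it returns $\hat A=\{\{j,k\}:\hat\beta_{jk}\ne0\text{ or }\hat\beta_{kj}\ne0\}$. We write $\rho=\sqrt{\log p/n}$ and consider $\lambda\ge4\rho$. This range includes the tuning of [13, Theorem 3.1].

Our object of study is
$$N_j(r)=\#\{k:\ \hat\beta_{jk}\ne0,\ \operatorname{dist}(j,k)\ge r\},\qquad r\ge2.$$
Thus $N_j(2)$ counts all false neighbors selected by $j$. For $\kappa>1$, define
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \varphi_r=\varphi_r(\kappa)=\frac{(\kappa-1)^2}{4\kappa}\,q^{2(r-2)}=\Big(\frac{2q^{r-1}}{1-q^2}\Big)^2 .$$

## 3 Theoretical results

We use two conditions, in which $d\ge1$ is an integer.

**(C.1)** $\Sigma$ has unit diagonal and $\Lambda_{\max}(\Sigma)/\Lambda_{\min}(\Sigma)\le\kappa$.

**(C.2)** $n\ge Kd\log p$.

The supports in (2.1) are invariant under rescaling of the variables, so (C.1) concerns only the correlation matrix. We assume neither irrepresentability nor a lower bound on the nonzero coefficients. Throughout this section $\varepsilon\in(0,1/20]$ is arbitrary, and $K,c_0>0$ are suitable constants depending only on $\kappa$ and $\varepsilon$.

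The first result is simultaneous over nodes and tuning parameters. It therefore permits data-dependent choices of $\lambda\ge4\rho$.

**Theorem 3.1.** *Assume (C.1) and (C.2). With probability at least $1-Kp^{-3/2}$, for all $j$ with $d_j\le d$, all $\lambda\ge4\rho$ and all $r\ge2$,*
$$N_j(r)\le\Big(\frac{1+\eta}{1-\eta}\Big)^2d_j\varphi_r\le81\,d_j\varphi_r,\qquad\text{where }\eta=\frac{3\rho}\lambda+\varepsilon .$$

For a given node and tuning parameter, the factor due to the noise can be removed, even at $\lambda=4\rho$.

**Theorem 3.2.** *Assume (C.1) and (C.2). Fix $\lambda\ge4\rho$ and a node $j$ with $d_j\le d$. With probability at least $1-Kp^{-c_0}$,*
$$N_j(r)\le(1+\varepsilon)\,d_j\varphi_r\qquad\text{for all }r\ge2.$$

Neither theorem restricts the degrees of the remaining nodes. The next result shows that the bound is attained, and that sparse graphs suffice for this.

**Theorem 3.3.** *Let $\kappa>1$, and let $r\ge2$, $d\ge2$ and $1\le N<d\varphi_r$ be integers. If $N=1$, assume also that $d\ge\kappa$. There are a matrix $\Sigma_0$ satisfying (C.1), with all degrees at most $3\lceil\kappa d\rceil$, and a node $j$ of degree $d$, with the following property. Let $\Sigma=\Sigma_0\oplus I$, and let $n,p\to\infty$ with $4\rho\le\lambda\to0$. Then, with probability tending to one, $j$ selects $N$ nodes at distance exactly $r$.*

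For fixed $d\ge\kappa$, the asymptotic worst-case value of $N_j(r)$ therefore lies between $\lceil d\varphi_r\rceil-1$ and $\lfloor d\varphi_r\rfloor$. These numbers coincide unless $d\varphi_r$ is an integer. In particular, a node of degree $d$ can persistently select a node at distance $r$ if $d\varphi_r>1$, and it cannot if $d\varphi_r<1$.

Finally, we describe the set that is passed to the second step.

**Corollary 3.4.** *Assume (C.1) and (C.2), and suppose that all degrees are at most $d$.*

*(a) With probability at least $1-Kp^{-3/2}$, for all $\lambda\ge4\rho$, every edge of $\hat A$ has length at most*
$$2+\frac{\log(21\kappa d)}{2\log(1/q)}\ \le\ 2+\frac{\sqrt\kappa}4\log(21\kappa d).$$

*(b) For fixed $\lambda\ge4\rho$, with probability at least $1-Kp^{-c_0}$, the set $\hat A$ has at most $(2+\varepsilon)\varphi_r|S|$ edges of length $r$ or more, for all $r\ge2$.*

By Theorem 3.3, the first bound in (a) is optimal up to an additive term depending only on $\kappa$. The second step of [13] can only delete edges, so both statements also hold for the final estimate, whatever its weights and tuning. If $S\subseteq\hat A$, then (a) says that screening preserves all graph distances up to a factor that does not depend on $n$ or $p$.

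## 4 Numerical examples

Table 1 is computed from the formula for $\varphi_r$, with no simulation involved. Every entry is the exact asymptotic worst case. Different entries may be attained by different models.

**Table 1** Worst-case value of $N_j(r)$ for a node with 30 neighbors

| | $r=2$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $\kappa=4$ | 16 | 1 | 0 | 0 | 0 | 0 | 0 | 0 |
| $\kappa=9$ | 53 | 13 | 3 | 0 | 0 | 0 | 0 | 0 |
| $\kappa=25$ | 172 | 76 | 34 | 15 | 6 | 2 | 1 | 0 |

To see the mechanism, take $\kappa=9$ and $r=3$. The extremal design has three layers of predictors, the first being $S_j$. On the normalized indicators of the layers, its concentration matrix is proportional to
$$J=\begin{pmatrix}7&-\sqrt6&0\\-\sqrt6&5&-\sqrt6\\0&-\sqrt6&3\end{pmatrix}.$$
The eigenvalues are $1,5,9$, and $J(1,\sqrt6/3,2/3)^{\rm T}=(5,0,0)^{\rm T}$. Shrinkage leaves a covariance $\lambda$ between the residual and each true neighbor. If nothing else were selected, the covariances with the last layer would have Euclidean norm $\frac23\lambda\sqrt d$. They would exceed $\lambda$ whenever that layer has fewer than $4d/9=d\varphi_3$ nodes.

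## 5 Summary

We have determined how many false neighbors the LASSO screening step can produce beyond each distance in the true graph. The answer depends only on the degree and the condition number, and it holds with a sample size of order $d\log p$. In particular, with high probability the second step considers only pairs within distance $O(\sqrt\kappa\log(\kappa d))$ of each other.

Two questions remain open. We have not optimized the noise factor in the simultaneous bound of Theorem 3.1. We also have not described which sequences $(N_j(r))_{r\ge2}$ can occur together in one model.

## Appendix A

Unmarked norms are Euclidean or spectral. Put
$$A=\frac{\kappa+1}2,\qquad H=\frac{\kappa-1}2,\qquad\psi_t=\frac{2q^t}{1-q^2}.$$
Then $A/H=(q+q^{-1})/2$ and $\varphi_r=\psi_{r-1}^2$.

**Lemma A.1.** *Let $P$ be positive definite with condition number at most $\kappa$. Suppose that its indices are partitioned into $L_0,\dots,L_t$, where $t\ge1$, and that $P_{L_iL_l}=0$ for $|i-l|>1$. If $g_k(Pg)_k\le0$ for all $k\notin L_0$, then*
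$$\|g_{L_t}\|\le\psi_t\|g_{L_0}\|.$$

*Proof.* Scale $P$ so that its spectrum lies in $[1,\kappa]$. We may fill an empty layer with an isolated coordinate on which $P$ equals $1$ and $g$ equals $0$. Write $g=\sum_iy_if_i$, where $y_i\ge0$ and $f_i$ is a unit vector supported on $L_i$. The matrix $J=(f_i^{\rm T}Pf_l)_{i,l=0}^t$ is tridiagonal with spectrum in $[1,\kappa]$, and $y_i(Jy)_i\le0$ for $i\ge1$.

Replace each off-diagonal entry of $J$ by minus its absolute value. This is a conjugation by a diagonal sign matrix, and it can only decrease $Jy$. We now have $(Jy)_i\le0$ for all $i\ge1$, including those with $y_i=0$.

Let $b=y_0J^{-1}e_0/(J^{-1})_{00}$, so that $b_0=y_0$ and $(Jb)_i=0$ for $i\ge1$. The principal submatrix of $J$ on $\{1,\dots,t\}$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative, and $y_t\le b_t$. It remains to prove
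$$(J^{-1})_{t0}\le\psi_t\,(J^{-1})_{00}.\tag{A.1}$$

Let $T_m$ be the Chebyshev polynomials, with $T_{-1}=T_1$, and set
$$Q(x)=\frac{2q^t}{1-q^4}\Big\{T_t\Big(\frac{A-x}H\Big)-q^2\,T_{t-2}\Big(\frac{A-x}H\Big)\Big\}.$$
Since $T_m(A/H)=(q^m+q^{-m})/2$, we have $Q(0)=1$. For $x=A-H\cos\vartheta\in[1,\kappa]$, the expression in braces is the real part of $e^{it\vartheta}(1-q^2e^{-2i\vartheta})$. Its square is thus at most
$$(1+q^2)^2-4q^2\cos^2\vartheta=(1+q^2)^2\,\frac{x(2A-x)}{A^2}.$$
Hence $\{Q(x)/x\}^2\le(\psi_t/A)^2(2A/x-1)$ on $[1,\kappa]$.

The polynomial $\{Q(x)-1\}/x$ has degree less than $t$, so its value at $J$ has zero $(t,0)$ entry. It follows that
$$(J^{-1})_{t0}=e_t^{\rm T}J^{-1}Q(J)e_0\le\|J^{-1}Q(J)e_0\|\le\frac{\psi_t}A\sqrt{2A(J^{-1})_{00}-1}.$$
The inequality $2z-1\le z^2$ gives (A.1). □

We turn to the data. Below, $C$, $c$ and the constants in $O(\cdot)$ depend only on $\kappa$. We fix a sufficiently small $\delta=\delta(\kappa,\varepsilon)$ and take $K\ge\delta^{-2}$, so that $\rho\sqrt d\le\delta$. We may assume $d\le p$. Let $\beta_{jk}=-\theta_{jk}/\theta_{jj}$ for $k\ne j$, and put $\beta_{jj}=\hat\beta_{jj}=0$.

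Call a data matrix *regular* if
$$\Big|\|\mathbf Xw\|/\sqrt n-\|\Sigma^{1/2}w\|\Big|\le C\rho\|w\|_1\quad\text{for all }w,\tag{A.2}$$
$$|\{\hat\Sigma(e_j-\beta_j)\}_k|\le3\rho\hat\sigma_k\quad\text{for all }j\ne k.\tag{A.3}$$

We use the matrix deviation inequality [9]. For a standard Gaussian $n\times p$ matrix $Z$ and a bounded set $T$, it states that, with probability at least $1-2e^{-u^2}$,
$$\sup_{x\in T}\big|\|Zx\|-\sqrt n\|x\|\big|\le C\Big(w(T)+u\sup_{x\in T}\|x\|\Big),$$
where $w(T)$ is the Gaussian width. Taking $T=\{\Sigma^{1/2}w:\|w\|_1\le1\}$ and $u^2=3\log p$ gives (A.2). Given $x_k$, the variable in (A.3) is centered normal with variance at most $\hat\sigma_k^2/n$, so each of these inequalities fails with probability at most $p^{-9/2}$. Thus $\mathbf X$ is regular with probability at least $1-3p^{-5/2}$.

For a regular matrix, (A.2) and polarization give
$$\max_{k,l}|\hat\Sigma_{kl}-\Sigma_{kl}|\le C\rho,\qquad|w^{\rm T}(\hat\Sigma-\Sigma)w|\le C\delta\|w\|^2\ \text{ if }\ \|w\|_1=O(\sqrt d\,\|w\|).\tag{A.4}$$

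Fix $j$ with $d_j\le d$ and $\lambda\ge4\rho$, and drop $j$ from $\beta_j$ and $\hat\beta_j$. Put
$$v=e_j-\hat\beta,\qquad\mu_k=\lambda\hat\sigma_j\hat\sigma_k,\qquad g=\Sigma v/\lambda,\qquad\zeta=(\hat\Sigma-\Sigma)v/\lambda .$$
The optimality conditions for (2.1) are
$$(\hat\Sigma v)_k=\mu_kz_k,\quad\text{that is,}\quad g_k+\zeta_k=\hat\sigma_j\hat\sigma_kz_k\qquad(k\neq j),\tag{A.5}$$
where $|z_k|\le1$, and $z_k=\operatorname{sign}(\hat\beta_k)$ if $\hat\beta_k\ne0$. The next lemma uses standard arguments [2, 3].

**Lemma A.2.** *For a regular data matrix, $v$ is unique, has at most $Cd$ nonzero entries, and satisfies $v^{\rm T}\hat\Sigma v\le\hat\sigma_j^2$ and $\|v\|\le C$. If primes refer to another regular matrix and a tuning parameter $\lambda'\ge4\rho$, then*
$$(v-v')^{\rm T}\hat\Sigma(v-v')\le-(v-v')^{\rm T}(\hat\Sigma-\hat\Sigma')v'+\|\mu-\mu'\|_\infty\|v-v'\|_1.\tag{A.6}$$
*For a fixed regular matrix, $\|v(\lambda)-v(\lambda')\|_1\le Cd|\lambda-\lambda'|$.*

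*Proof.* Take any solution and let $u=\beta-\hat\beta$. For small $\delta$, we have $\lambda/2\le\mu_k\le2\lambda$, and (A.3) and (A.5) give $|(\hat\Sigma u)_k-\mu_kz_k|\le4\mu_k/5$ for $k\ne j$. Therefore
$$0\le u^{\rm T}\hat\Sigma u\le4\lambda\|u_{S_j}\|_1-\frac\lambda{10}\|u_{S_j^c}\|_1 .$$
Thus $\|u\|_1\le C\sqrt d\|u\|$, and (A.4) yields $u^{\rm T}\hat\Sigma u\le Cd\lambda^2$.

Let $T\subseteq\operatorname{supp}\hat\beta$ have at most $d/\delta$ elements. Then $\|\hat\Sigma_{TT}\|\le C$ by (A.2), and so
$$|T|\lambda^2/100\le\|(\hat\Sigma u)_T\|^2\le C\,u^{\rm T}\hat\Sigma u .$$
This gives $|T|\le C_1d$, with $C_1$ independent of $\delta$. Once $1/\delta\ge C_1+1$, the whole support has at most $C_1d$ elements.

Comparison with $b=0$ in (2.1) gives $v^{\rm T}\hat\Sigma v\le\hat\sigma_j^2$, and then $\|v\|\le C$ by (A.4). For (A.6), subtract the two versions of (A.5), multiply by $v_k-v_k'$, and use $(v_k-v_k')(z_k-z_k')\le0$. Uniqueness and the last assertion follow from (A.6), sparsity and (A.4). □

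Now fix $k\ne j$ and let $a=\Sigma e_k$. The matrix $Y=\mathbf X-x_ka^{\rm T}$ is independent of $x_k$. Let $x_k'$ be an independent copy of $x_k$, and put
$$\mathbf X'=\mathbf X^{(k)}=Y+x_k'a^{\rm T}.$$
Then $\mathbf X'$ has the law of $\mathbf X$, determines $Y$, and is independent of $x_k$. From now on, primes denote quantities computed from $\mathbf X'$ with the same $\lambda$. Define
$$\omega=\omega_k=\frac{x_k^{\rm T}Yv'}{n\lambda},\qquad\omega'=\frac{x_k'^{\rm T}Yv}{n\lambda}.$$

**Lemma A.3.** *(a) Given a regular $\mathbf X'$, the variable $\omega$ is centered normal with standard deviation at most $(\rho/\lambda+C\delta)/\sqrt{\log p}$. The same holds for $\omega'$ given a regular $\mathbf X$.*

*(b) If both matrices are regular and $|\omega|,|\omega'|\le1$, then*
$$|g_k-z_k|\le|\omega|+C\delta,\tag{A.7}$$
$$|z_k|\le|g_k'|+\max(|\omega|,|\omega'|)+C\sqrt\delta.\tag{A.8}$$

*Proof.* (a) By (A.4) and Lemma A.2, $\lambda|\zeta_k'|\le C\rho\|v'\|_1\le C\delta$. Hence (A.5) gives $|a^{\rm T}v'|=\lambda|g_k'|\le2\lambda+C\delta$, and
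$$\|Yv'\|/\sqrt n\le\hat\sigma_j'+\hat\sigma_k'|a^{\rm T}v'|\le1+C(\delta+\lambda).$$
The conditional standard deviation of $\omega$ is $\|Yv'\|/(n\lambda)$, which gives the bound. The claim for $\omega'$ follows by symmetry.

(b) Put $\chi=\hat\sigma_k^2-1$ and $\xi=(\hat\Sigma-\Sigma)e_k=Y^{\rm T}x_k/n+\chi a$. Both $|\chi|$ and $\|\xi\|_\infty$ are at most $C\rho$, and the same holds with primes. Expanding $\mathbf X^{\rm T}\mathbf X$ gives
$$\hat\Sigma-\hat\Sigma'=(\xi-\xi')a^{\rm T}+a(\xi-\xi')^{\rm T}-(\chi-\chi')aa^{\rm T}.\tag{A.9}$$

Let $h=(v-v')/\lambda$ and $M=1+|\zeta_k|+|\zeta_k'|$. By (A.5), $|g_k|$ and $|g_k'|$ are at most $2M$. Thus
$$\xi^{\rm T}v'/\lambda=\omega+\chi g_k'=\omega+O(\delta M),\qquad\xi'^{\rm T}v/\lambda=\omega'+O(\delta M).$$
Since $h$ has $O(d)$ nonzero entries, $|\xi^{\rm T}h|+|\xi'^{\rm T}h|\le C\delta\|h\|$. As $\zeta_k=\xi^{\rm T}v/\lambda$ and $\zeta_k'=\xi'^{\rm T}v'/\lambda$, we obtain
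$$|\zeta_k-\omega|+|\zeta_k'-\omega'|\le C\delta(M+\|h\|).\tag{A.10}$$

Insert (A.9) into (A.6) and use $\|\mu-\mu'\|_\infty\le C\lambda\rho$. This gives
$$h^{\rm T}\hat\Sigma h\le-(a^{\rm T}h)(\omega-\zeta_k')+C\delta M\|h\|.\tag{A.11}$$
The left side is at least $c\|h\|^2$, and $\|a\|\le C$. Hence $\|h\|\le CM$. Now (A.10) gives $M\le3+C\delta M$, so $M\le4$ for small $\delta$. Therefore $\|h\|\le C$, $\zeta_k=\omega+O(\delta)$ and $\zeta_k'=\omega'+O(\delta)$. Together with (A.5), this proves (A.7).

Finally, let $s=a^{\rm T}h=g_k-g_k'$. By the Cauchy–Schwarz inequality, (A.4) and (A.11),
$$s^2\le h^{\rm T}\Sigma h\le-s(\omega-\omega')+C\delta .$$
For $y=s+\omega$, this reads $(y-\omega)(y-\omega')\le C\delta$. Consequently $|y|\le\max(|\omega|,|\omega'|)+C\sqrt\delta$. Since $g_k+\zeta_k=g_k'+y+O(\delta)$, (A.8) follows from (A.5). □

*Proof of Theorem 3.1.* Consider the grid $\lambda_i=4\rho+i\delta/d$, where $0\le i\le\lceil d/\delta\rceil$. Let $\mathcal E$ be the event that $\mathbf X,\mathbf X^{(1)},\dots,\mathbf X^{(p)}$ are regular and that
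$$\max(|\omega|,|\omega'|)\le3\rho/\lambda+C\delta\tag{A.12}$$
for all $j$ with $d_j\le d$, all $k\ne j$ and all grid points $\lambda$. By Lemma A.3(a),
$${\rm P}(\mathcal E^c)\le3(p+1)p^{-5/2}+2p^2(d/\delta+2)p^{-9/2}\le C\delta^{-1}p^{-3/2}.$$

On $\mathcal E$ we have $\|Y^{\rm T}x_k/n\|_\infty\le C\rho$. By Lemma A.2, $\lambda\omega$ changes by at most $C\rho\delta$ between consecutive grid points, and so does $\lambda\omega'$. For $\lambda\ge1$ they are constant, because $\hat\beta=\hat\beta'=0$. Thus (A.12) holds for all $\lambda\ge4\rho$, with a larger $C$. For small $\delta$, (A.7) now gives
$$|g_k-z_k|\le\eta\le4/5\qquad(k\ne j).\tag{A.13}$$

Let $P=(\Sigma_{-j,-j})^{-1}=\Theta_{-j,-j}-\Theta_{-j,j}\Theta_{j,-j}/\theta_{jj}$. Its condition number is at most $\kappa$, and it agrees with $\Theta_{-j,-j}$ outside $S_j\times S_j$. Since $\{\Sigma(e_j-\beta)\}_k=0$ for $k\ne j$, we have $Pg_{-j}=(\beta-\hat\beta)_{-j}/\lambda$. By (A.13), $g_k$ has the sign of $\hat\beta_k$ whenever $\hat\beta_k\ne0$. Therefore
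$$g_k(Pg_{-j})_k=-g_k\hat\beta_k/\lambda\le0\qquad(k\notin S_j\cup\{j\}).$$

Apply Lemma A.1 with $t=r-1$. Take $L_i=\{k:\operatorname{dist}(j,k)=i+1\}$ for $i<t$, and let $L_t$ be $D_r=\{k:\operatorname{dist}(j,k)\ge r\}$. We obtain
$$\sum_{k\in D_r}g_k^2\le\varphi_r\sum_{k\in S_j}g_k^2.\tag{A.14}$$
By (A.13), the left side is at least $(1-\eta)^2N_j(r)$, and the right side is at most $(1+\eta)^2d_j\varphi_r$. □

*Proof of Theorem 3.2.* By Theorem 3.1, we may assume $d_j\ge1$ and consider only those $r$ with $81d_j\varphi_r\ge1$. There are at most $C\log p$ of them.

Let $\mathcal G$ be the set of regular data matrices for which $\max_{k\ne j}|g_k-z_k|\le4/5$ at the given $j$ and $\lambda$. Inequality (A.14) holds on $\mathcal G$, and so
$$\#\{k\in D_r:|g_k|\ge1/10\}\le400\,d_j\varphi_r\qquad\text{on }\mathcal G.\tag{A.15}$$
We showed that ${\rm P}(\mathbf X\notin\mathcal G)\le C\delta^{-1}p^{-3/2}$. Hence the event $\mathcal E_1=\mathcal E\cap\{\mathbf X^{(k)}\in\mathcal G\text{ for all }k\}$ has probability at least $1-C\delta^{-1}p^{-1/2}$.

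Fix a small $\gamma>0$. Let $B_k=\{\mathbf X^{(k)}\in\mathcal G,\ |\omega_k|>\gamma\}$, and let $g^{(k)}$ be the vector $g$ computed from $\mathbf X^{(k)}$. Define
$$U_1=\sum_{k\in S_j}\mathbf 1(B_k),\qquad U_r=\sum_{k\in D_r}\mathbf 1(B_k)\,\mathbf 1\big(|g_k^{(k)}|\ge1/10\big)\quad(r\ge2).$$
Lemma A.3(a) gives ${\rm P}(B_k\mid\mathbf X^{(k)})\le p^{-\gamma^2/2}\mathbf 1(\mathbf X^{(k)}\in\mathcal G)$. Thus ${\rm E}U_1\le d_jp^{-\gamma^2/2}$. Each $\mathbf X^{(k)}$ has the law of $\mathbf X$, so (A.15) gives
$${\rm E}U_r\le p^{-\gamma^2/2}\sum_{k\in D_r}{\rm P}(\mathbf X\in\mathcal G,\ |g_k|\ge1/10)\le400\,d_j\varphi_r\,p^{-\gamma^2/2}.$$
By Markov's inequality, outside an event of probability $C\gamma^{-1}p^{-\gamma^2/2}\log p$, we have $U_1\le\gamma d_j$ and $U_r\le\gamma d_j\varphi_r$ for all relevant $r$.

Suppose that these bounds and $\mathcal E_1$ hold, and take $\delta$ small in terms of $\gamma$ and $\kappa$. By (A.8) and (A.12), every selected $k$ satisfies $|g_k^{(k)}|\ge1/4-C\sqrt\delta\ge1/10$. Hence all but at most $U_r$ of the selected nodes in $D_r$ have $|\omega_k|\le\gamma$. For these nodes, $|g_k|\ge1-2\gamma$ by (A.7).

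Likewise, $|g_k|\le1+2\gamma$ for all but at most $U_1$ nodes of $S_j$, and $|g_k|\le2$ for the others. Now (A.14) yields
$$N_j(r)\le\Big\{\frac{(1+2\gamma)^2+4\gamma}{(1-2\gamma)^2}+\gamma\Big\}d_j\varphi_r .$$
Choose $\gamma$ so that the factor in braces is at most $1+\varepsilon$, and take $c_0=\gamma^2/4$. □

The next lemma gives equality in (A.1). Its construction from $2\times2$ reflections follows the Geronimus parametrization of Jacobi matrices; see [7].

**Lemma A.4.** *For each $t\ge1$ there is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,t$, with spectrum in $[1,\kappa]$ and all $J_{i-1,i}\ne0$, such that*
$$(J^{-1})_{00}=1/A,\qquad(J^{-1})_{t0}=\psi_t/A,\qquad A-H^2/A\le J_{tt}\le A .$$

*Proof.* If $t=1$, let $\alpha_1=H/A$. If $t\ge2$, let $\alpha_1=\alpha_t=q$, and let the other $\alpha_i$ be zero. Put
$$O_i=\begin{pmatrix}-\alpha_i&\sqrt{1-\alpha_i^2}\\\sqrt{1-\alpha_i^2}&\alpha_i\end{pmatrix}.$$
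For $b\in\mathbb R^{t+1}$, write $w=(\sqrt2b_0,b_1,\dots,b_{t-1},\sqrt2b_t)$ and $w^i=(w_{i-1},w_i)^{\rm T}$. Define a symmetric tridiagonal matrix $B$ by
$$b^{\rm T}Bb=\frac12\sum_{i=1}^t(w^i)^{\rm T}O_iw^i.$$
Each $O_i$ is orthogonal and $\frac12\sum_i\|w^i\|^2=\|b\|^2$, so $\|B\|\le1$. Thus $J=AI-HB$ has spectrum in $[1,\kappa]$. Also $J_{tt}=A-H\alpha_t$, where $0<\alpha_t\le H/A$.

Take $w_0=1$, $w_t=\psi_t$ and $w_i=q^i/\sqrt{1-q^2}$ for $0<i<t$. Direct multiplication gives
$$(O_iw^i)_1=\begin{cases}0,&i=1,\\qw_{i-1},&i>1,\end{cases}\qquad(O_iw^i)_2=\begin{cases}w_i/q,&i<t,\\(A/H)w_t,&i=t.\end{cases}$$
Since $(q+q^{-1})/2=A/H$, we get $(Bb)_0=0$ and $(Bb)_i=(A/H)b_i$ for $i\ge1$. Hence $Jb=Ab_0e_0$, and $b_t/b_0=\psi_t$. □

*Proof of Theorem 3.3.* Choose $\kappa_0\in(1,\kappa)$ with $N<d\varphi_r(\kappa_0)$, and put $t=r-1$. In this proof, $A$, $H$, $\psi_t$ and the matrix $J$ of Lemma A.4 refer to $\kappa_0$.

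*The predictors.* Take layers $L_0,\dots,L_t$ of sizes $m_0=d$, $m_t=N$ and $m_i=\lceil\kappa d\rceil$ for $0<i<t$. Let $f_i$ be the normalized indicator of $L_i$, and let $I_i$ be the coordinate projection onto $L_i$. For numbers $s_i\in[1/\kappa_0,1]$, set
$$P=\sum_{i,l}J_{il}f_if_l^{\rm T}+\sum_is_i^{-1}(I_i-f_if_i^{\rm T}).$$
The spectrum of $P$ lies in $[1,\kappa_0]$. On $L_i$, the diagonal of $P^{-1}$ equals $\{(J^{-1})_{ii}+(m_i-1)s_i\}/m_i$. We can make all these values equal to $s$ provided that, for every $i$,
$$m_i(1-s)\ge1-(J^{-1})_{ii},\qquad m_i(s-1/\kappa_0)\ge(J^{-1})_{ii}-1/\kappa_0.\tag{A.16}$$
Both right sides are at most $1-1/\kappa_0=2H/\kappa_0$. If $N\ge2$, then all $m_i\ge2$, and $s=(1+1/\kappa_0)/2$ works.

If $N=1$, take $s=(J^{-1})_{tt}$, so that (A.16) holds for $i=t$. Jensen's inequality gives $s\ge1/J_{tt}\ge1/A$. The inequality $1-1/x\ge(x-1)/\kappa_0$ on $[1,\kappa_0]$ gives $1-s\ge(J_{tt}-1)/\kappa_0$. Therefore
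$$\min(1-s,\ s-1/\kappa_0)\ge H/(A\kappa_0).$$
For $0<i<t$, (A.16) follows from $m_i\ge2A$. For $i=0$, the right sides are $H/A$ and $H/(A\kappa_0)$, so it follows from $d\ge\kappa_0$.

In either case, $\Omega=P^{-1}/s$ is a correlation matrix with condition number at most $\kappa_0$.

*The response.* Add a node $j$. For $\tau>0$, put
$$\beta=\tau\mathbf 1_{L_0},\qquad\Sigma_0=\begin{pmatrix}1&\beta^{\rm T}\Omega\\\Omega\beta&\Omega\end{pmatrix}.$$
Since $1$ lies between the extreme eigenvalues of $\Omega$ and $\kappa_0<\kappa$, this matrix satisfies (C.1) for small $\tau$. The regression vector of $j$ is $\beta$, so $S_j=L_0$. On the remaining nodes, $\Sigma_0^{-1}$ agrees with $sP$ outside $L_0\times L_0$. Thus $L_i$ is exactly the set of nodes at distance $i+1$ from $j$. Every layer has at most $\lceil\kappa d\rceil$ nodes, which gives the degree bound.

*The limit.* By Theorem 3.1, with probability tending to one, $j$ selects no node outside its component. On this event, $\hat\beta$ equals the LASSO computed on the fixed set $L_0\cup\dots\cup L_t$.

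We treat that estimator by the convexity argument of [8]. In its criterion, substitute $b=\beta+\lambda u$, subtract the value at $u=0$, and divide by $\lambda^2$. Since $\lambda\to0$ and $\lambda\sqrt n\to\infty$, the resulting convex function converges pointwise in probability to
$$\frac12u^{\rm T}\Omega u+\sum_{k\in L_0}u_k+\sum_{k\notin L_0}|u_k|.$$
This function has a unique minimizer $u^*$, so $(\hat\beta-\beta)/\lambda\to u^*$ in probability. By symmetry, $u^*$ is constant on each layer. It remains to show that $u^*\neq0$ on $L_t$.

The vector $g^*=-\Omega u^*$ is also constant on each layer. It equals $1$ on $L_0$, and elsewhere $g_k^*$ is a subgradient of $|\cdot|$ at $u_k^*$. Lemma A.1 with two layers gives
$$\sum_{k\notin L_0}(g_k^*)^2\le d\varphi_2(\kappa_0)<\kappa d.$$
Hence $|g_k^*|<1$, and so $u_k^*=0$, on every intermediate layer.

Suppose that $u^*$ vanished on $L_t$ as well. Then $u^*$ would be a multiple of $f_0$, and $g^*$ a multiple of $\sum_i(J^{-1})_{i0}f_i$. By Lemma A.4, $g^*$ would equal $\psi_t\sqrt{d/N}>1$ on $L_t$. This contradicts $|g_k^*|\le1$. □

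*Proof of Corollary 3.4.* (a) On the event of Theorem 3.1, an edge of length at least $r\ge2$ forces $1\le81d\varphi_r\le21\kappa d\,q^{2(r-2)}$. This gives the first bound. The second follows from $\log(1/q)\ge2/\sqrt\kappa$.

(b) Call $j$ exceptional if the conclusion of Theorem 3.2 fails for it, with $\varepsilon'=\varepsilon/164$ in place of $\varepsilon$. The expected sum of the degrees of the exceptional nodes is at most $2|S|Kp^{-c_0}$. By Markov's inequality, this sum is at most $2\varepsilon'|S|$ with probability at least $1-Kp^{-c_0}/\varepsilon'$. Applying Theorem 3.1 to the exceptional nodes, we obtain
$$\sum_jN_j(r)\le2|S|(1+82\varepsilon')\varphi_r=(2+\varepsilon)\varphi_r|S|\qquad\text{for all }r\ge2.$$
Every edge of $\hat A$ of length at least $r$ is counted in this sum. Enlarging $K$ completes the proof. □
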